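\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\newcommand{\Finit}{F_{\mathrm{init}}}
\newcommand{\Fterm}{F_{\mathrm{term}}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem*{reptheo}{Theorem \ref{theo:sampling}}

\title{A Short Proof of the Sampling Theorem for\\
Non-Acyclic Generative Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling theorem of Brunswic, Li, Xu, Jui and Ma states that a finite flow
on a measurable space, with or without cycles, samples proportionally to its
reward, in an expected time at most its normalized total mass. We prove it in
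full generality by integrating a stopping probability against the flow-matching
constraint. This gives an identity of Kac type, indexed by an integer $n\geq 0$.
The case $n=0$ gives termination and the law of the sample. The sum over $n$
gives the exact expected sampling time, and hence the bound. The proof needs no
induction, limit measure, occupation measure or recurrence theorem.
\end{abstract}

\section{Introduction}

GFlowNets \citep{bengio2021} draw a sample by following a flow at random from a
source to a sink. They rest on one guarantee: if the flow is conserved and the
flow into the sink equals the reward, then the last state visited before the
sink is distributed proportionally to the reward. This was first shown on
directed acyclic graphs, then on general spaces for paths of bounded length
\citep{lahlou2023}.

\citet[Theorem 2]{brunswic2024} removed the restrictions on cycles and on path
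length, and bounded the expected sampling time. This \emph{sampling theorem} is
the foundation of their theory, and later work builds on it
\citep{brunswic2025,korolev2026,brunswic2026}. Its difficulty is that part of
the flow may circulate forever, unseen by the sampler. The original proof
constructs that part as a limit of measures, shows that it is invariant, deduces
that it sends nothing to the sink, and builds a second flow from what remains.
This takes a lemma, three propositions and a corollary.

The circulating part does not have to be identified. We integrate the constraint
against the probability of stopping in a given set, and mass that never stops
contributes zero to the integral.

\paragraph{Main Contributions \& Outline of the Paper}
1) After the definitions of Section~\ref{sec:background},
Section~\ref{sec:graphs} presents the argument on graphs, where it computes one
sum in two ways.
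2) Section~\ref{sec:beyond} states the sampling theorem under its original
hypotheses, with an exact formula for the expected sampling time.
3) Appendix~\ref{app:extra} uses the same method to describe the gap in the time
bound and to treat inexact flows.
Proofs are in Appendix~\ref{app:proofs}. The whole proof of the sampling theorem
is Appendix~\ref{app:main}, which depends only on Section~\ref{sec:background}.

\section{Background: Generative Flows on Measurable Spaces}
\label{sec:background}

We use the setting of \citet{brunswic2024}. Let $S=S^*\sqcup\{s_0,s_f\}$ be a
measurable space in which the source $\{s_0\}$ and the sink $\{s_f\}$ are
measurable, and put $S':=S\setminus\{s_f\}$. All subsets below are measurable.
An \emph{edgeflow} is a finite non-negative measure $F$ on $S\times S$, written
$F(A\to B):=F(A\times B)$, such that $F(S\to s_0)=F(s_f\to S^*)=0$. Its outgoing
and ingoing flows are the marginals $\Fout:=F(\cdot\to S)$ and
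$\Fin:=F(S\to\cdot)$. A \emph{reward} is a finite non-negative measure $R$ on
$S^*$, extended by zero to $S$.

\begin{defi}
An $R$-edgeflow is an edgeflow obeying the reward constraint
\eqref{equ:reward}. It is an $R$-flow if it also obeys the flow-matching
constraint \eqref{equ:FM}:
\begin{align}
F(A\to s_f)&=R(A) &&\text{for all } A\subset S', \label{equ:reward}\\
\Fin(A)&=\Fout(A) &&\text{for all } A\subset S^*. \label{equ:FM}
\end{align}
For $R=0$, an $R$-flow is called a $0$-flow.
\end{defi}

A \emph{forward policy} of $F$ is a Markov kernel $\pi$ on $S$ with
$\pi(s_f\to s_f)=1$ and
\begin{equation}\label{equ:policy}
F(A\to B)=\int_A \pi(x\to B)\,d\Fout(x)\qquad\text{for all }A,B\subset S.
\end{equation}
On a Polish space, such a kernel exists by disintegration. In general it is part
of the data, since it defines the sampler. We allow any choice of $\pi$. Writing
$\pi h(x):=\int h(y)\,\pi(x\to dy)$, equation \eqref{equ:policy} with $A=S$
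reads
\begin{equation}\label{equ:inflow}
\int h\,d\Fin=\int \pi h\,d\Fout\qquad\text{for all bounded measurable }h.
\end{equation}

Let $(X_t)_{t\geq0}$ be the Markov chain of kernel $\pi$, and let $\PP_x$ be its
law when $X_0=x$. The sampler is the chain started at $s_0$, for which we write
$\PP$ and $\EE$. The \emph{sampling time} is
\[
\tau:=\sup\{t\geq 0 \mid X_t\neq s_f\},
\]
with $\tau:=-1$ for the path that is constantly at the sink. When
$0\leq\tau<\infty$, the \emph{sample} is $X_\tau$.

\section{From Flow Matching to Sampling}

\subsection{Stopping Probabilities on Graphs}\label{sec:graphs}

Suppose that $S$ is finite and that $F$ is an $R$-flow. Fix $A\subset S^*$, and
let $h(x)$ be the probability that the chain started at $x$ stops and returns a
sample in $A$, so that $h(s_f)=0$. Consider
\[
\sum_{x\to y}F(x\to y)\,\bigl(h(x)-h(y)\bigr).
\]
First collect the coefficient of each value of $h$. Flow matching cancels every
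state of $S^*$, which leaves $\Fout(s_0)h(s_0)$. Now group the edges by their
origin instead. The difference $h(x)-\pi h(x)$ is the probability
$\mathbf 1_A(x)\pi(x\to s_f)$ of stopping in $A$ at once, so the sum equals
$F(A\to s_f)$. Therefore
\[
\Fout(s_0)\,h(s_0)=R(A),
\]
which says that the law of the sample is proportional to $R$. Cycles play no
role in either computation.

\subsection{Beyond Graphs}\label{sec:beyond}

This computation only requires $h$ to be bounded and $F$ to be finite, so it
holds on any measurable space. To reach the sampling time as well, we count in
$h$ only the paths with $\tau\geq n$.

\begin{theo}\label{theo:sampling}
Let $F$ be an $R$-flow with $R\neq0$, and let $\pi$ be a forward policy of $F$.
Then the sampling time is almost surely finite, $X_\tau\sim R/R(S^*)$, and
\begin{equation}\label{equ:time}
\EE(\tau)=\frac1{R(S^*)}\int_{S^*}\PP_x(\tau<\infty)\,d\Fout(x)
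\;\leq\;\frac{\Fout(S^*)}{R(S^*)}.
\end{equation}
\end{theo}

Without the middle term of \eqref{equ:time}, this is Theorem~2 of
\citet{brunswic2024}. That term shows which part of the flow costs time.

\begin{example}
Take $S^*=\{u,v\}$ with $F(s_0\to u)=F(u\to s_f)=1$, a loop of weight $b$ at $u$
and a loop of weight $c>0$ at $v$. The upper bound is $1+b+c$. The chain started
at $v$ never stops, so \eqref{equ:time} gives $\EE(\tau)=1+b$. This is indeed
the mean of the geometric time spent at $u$.
\end{example}

\section{Conclusion and Discussion}

Termination, the law of the sample and the expected sampling time all follow
from one identity, equation \eqref{equ:kac} below. Its proof uses the Markov
property at time one and linearity of the integral.

\subsection{Related Works}

The closest work is \citet{brunswic2024}. Our starting point
\eqref{equ:balance}, which restates the two constraints and is rederived below,
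is also theirs. Their proof of termination already writes the tail of $\tau$ as
a difference of two consecutive masses. We put the conditions $\tau<\infty$ and
$X_\tau\in A$ inside that tail event. This removes the need for the limit of
$\Fout\pi^k$, the proof of its invariance, the telescoping series of measures
and the sampler flow.

Two other proofs require more hypotheses. \citet{deleu2023} merge the sink with
the source, assume irreducibility and positive or Harris recurrence, and invoke
uniqueness of the invariant measure. \citet{morozov2025} give a simpler theory
for positive flows on finite graphs, based on visit counts of the backward
chain, and show that the time bound is then an equality. \citet{korolev2026}
obtain that equality in continuous spaces when the flow is defined as an
occupation measure, and quote the sampling theorem for the law.

\citet{brunswic2025} give a quantitative version of the theorem, and
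\citet{brunswic2026} reports a Lean certification of both versions. The former
work notes that the occupation measure of the sampler is dominated by the
normalized outgoing flow. This remark leads to the shortest other proof we know
in full generality. One proves the domination up to a finite horizon by
induction and passes to the limit. This bounds $\EE(\tau)$, which gives
termination. One then bounds the law of the sample by $R/R(S^*)$, and turns that
inequality into an equality by comparing total masses. Our proof replaces these
steps by one integration. The law comes out directly as an equality, before
anything is known about $\tau$, and the same identity gives the exact value of
$\EE(\tau)$.

The ingredients are classical. Summing a flow against the increments of a
function is standard for electrical networks \citep{doyle1984}, and
\citet{lahlou2023} express flow matching through test functions. The law of the
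sample from an arbitrary starting state appears in \citet{brunswic2025}, where
it serves to deduce the quantitative version from the sampling theorem. After
the sink is merged with the source, \eqref{equ:kac} is a form of the relation
between hitting and return times that underlies the formula of \citet{kac1947}.
See \citet{douc2022} for that formula on general spaces, and
\citet{brunswic2026} for its use on finite GFlowNets. Finally, solutions of a
balance equation that carry unvisited mass are the phantom measures of
\citet{dufour2023}. Our contribution is the direct proof, which assumes none of
these results.

\subsection{Limitations}

First, $F$ must be finite, as in the original theorem. This cannot simply be
dropped: unit weights on the two rays $s_0\to1\to2\to\cdots$ and
$\cdots\to-2\to-1\to s_f$ satisfy both constraints, yet the sampler never stops.

Second, our comparison concerns the arguments described above. It does not cover
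the internal steps of the Lean development.

Finally, the theorems of \citet{brunswic2024} on the stability and
regularization of losses are separate from the sampling theorem, and we do not
revisit them.

\begin{thebibliography}{99}

\bibitem[Bengio et~al.(2021)]{bengio2021}
E.~Bengio, M.~Jain, M.~Korablyov, D.~Precup and Y.~Bengio.
Flow network based generative models for non-iterative diverse candidate
generation. \emph{NeurIPS}, 2021.

\bibitem[Brunswic(2026)]{brunswic2026}
L.~Brunswic. Universality and convergence of generative flows.
arXiv:2610.05490, 2026.

\bibitem[Brunswic et~al.(2024)]{brunswic2024}
L.~M. Brunswic, Y.~Li, Y.~Xu, S.~Jui and L.~Ma.
A theory of non-acyclic generative flow networks. \emph{AAAI}, 2024.
arXiv:2312.15246.

\bibitem[Brunswic et~al.(2025)]{brunswic2025}
L.~M. Brunswic, M.~Clemente, R.~H. Yang, A.~Sigal, A.~Rasouli and Y.~Li.
Ergodic generative flows. \emph{ICML}, 2025. arXiv:2505.03561.

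\bibitem[Deleu and Bengio(2023)]{deleu2023}
T.~Deleu and Y.~Bengio. Generative flow networks: a Markov chain perspective.
arXiv:2307.01422, 2023.

\bibitem[Douc et~al.(2022)]{douc2022}
R.~Douc, A.~Durmus, A.~Enfroy and J.~Olsson.
Boost your favorite Markov chain Monte Carlo sampler using Kac's theorem: the
Kick-Kac teleportation algorithm. arXiv:2201.05002, 2022.

\bibitem[Doyle and Snell(1984)]{doyle1984}
P.~G. Doyle and J.~L. Snell. \emph{Random Walks and Electric Networks}.
Mathematical Association of America, 1984.

\bibitem[Dufour and Prieto-Rumeau(2023)]{dufour2023}
F.~Dufour and T.~Prieto-Rumeau. Absorbing Markov decision processes.
arXiv:2309.07059, 2023.

\bibitem[Kac(1947)]{kac1947}
M.~Kac. On the notion of recurrence in discrete stochastic processes.
\emph{Bull. Amer. Math. Soc.}, 53:1002--1010, 1947.

\bibitem[Korolev et~al.(2026)]{korolev2026}
K.~Korolev, N.~Morozov, S.~Pavlenko, E.~S. Whitammer and S.~Samsonov.
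Stop the sampler! Classifier-based adaptive stopping for sampling kernels.
arXiv:2606.16073, 2026.

\bibitem[Lahlou et~al.(2023)]{lahlou2023}
S.~Lahlou, T.~Deleu, P.~Lemos, D.~Zhang et al.
A theory of continuous generative flow networks. \emph{ICML}, 2023.
arXiv:2301.12594.

\bibitem[Morozov et~al.(2025)]{morozov2025}
N.~Morozov, I.~Maksimov, D.~Tiapkin and S.~Samsonov.
Revisiting non-acyclic GFlowNets in discrete environments. \emph{ICML}, 2025.
arXiv:2502.07735.

\end{thebibliography}

\appendix

\section{Extra Theoretical Results}\label{app:extra}

The proof of Theorem~\ref{theo:sampling} does not use this appendix.

\subsection{The Gap in the Time Bound}

The gap in \eqref{equ:time} is the normalized mass of a $0$-flow that is
disconnected from the rest of the flow.

\begin{prop}\label{prop:gap}
Under the hypotheses of Theorem~\ref{theo:sampling}, let
$N:=\{x\in S\mid \PP_x(\tau<\infty)<1\}$. Then $N\subset S^*$, no flow enters or
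leaves $N$, the restriction of $F$ to $N\times N$ is a $0$-flow, and
\[
\EE(\tau)=\frac{\Fout(S^*\setminus N)}{R(S^*)}.
\]
\end{prop}

For a positive flow on a finite graph in which every state leads to the sink,
$N$ is empty. This gives the equality of \citet{morozov2025}.

\subsection{Inexact Flows}

\begin{prop}\label{prop:inexact}
Let $F$ be an $R$-edgeflow with forward policy $\pi$ and $Z:=\Fout(s_0)>0$. Let
$D:=\mathbf 1_{S^*}(\Fin-\Fout)$ be its flow-matching defect. For all
$A\subset S'$,
\begin{equation}\label{equ:defect}
Z\,\PP(\tau<\infty,\,X_\tau\in A)-R(A)
=\int_{S^*}\PP_x(\tau<\infty,\,X_\tau\in A)\,dD(x).
\end{equation}
If moreover $D\leq0$ and $\varepsilon:=-D(S^*)$, then $\tau$ is almost surely
finite and
\[
\sup_{A\subset S'}\left|\PP(X_\tau\in A)-\frac{R(A)}{R(S^*)}\right|
\leq\frac{\varepsilon}{R(S^*)}.
\]
\end{prop}

The last inequality is the quantitative sampling theorem of
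\citet{brunswic2025}, who arrange $D\leq0$ by adding the positive part of the
defect to the reward. They describe a flow by measures $\Finit,\Fterm,F^*$ and a
kernel $\pi^*$ on $S^*$. In our notation this is $R=\Fterm$ and
$F=\delta_{s_0}\otimes\Finit+F^*\otimes\pi^*+\Fterm\otimes\delta_{s_f}$, so
Theorem~\ref{theo:sampling} covers their formulation as well.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{theo:sampling}}\label{app:main}

\begin{reptheo}
Let $F$ be an $R$-flow with $R\neq0$, and let $\pi$ be a forward policy of $F$.
Then the sampling time is almost surely finite, $X_\tau\sim R/R(S^*)$, and
\[
\EE(\tau)=\frac1{R(S^*)}\int_{S^*}\PP_x(\tau<\infty)\,d\Fout(x)
\;\leq\;\frac{\Fout(S^*)}{R(S^*)}.
\]
\end{reptheo}

\begin{proof}
The measures $\Fout$ and $\Fin$ agree on $S^*$ and have the same finite mass,
and $\Fin(s_0)=0$. Hence, with $Z:=\Fout(s_0)$,
\begin{equation}\label{equ:balance}
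\Fout-\Fin=Z\,(\delta_{s_0}-\delta_{s_f}).
\end{equation}
Evaluating at $\{s_f\}$ gives $Z=F(S'\to s_f)=R(S^*)$.

For $A\subset S'$ and $n\geq0$, let
$h_n(x):=\PP_x(n\leq\tau<\infty,\ X_\tau\in A)$. Then $h_n(s_f)=0$. The shifted
path $(X_1,X_2,\dots)$ lies in the event defining $h_n$ exactly when
$(X_0,X_1,\dots)$ lies in the event defining $h_{n+1}$, so $\pi h_n=h_{n+1}$ by
the Markov property. Integrating $h_n$ against \eqref{equ:balance} and using
\eqref{equ:inflow}, we get $Zh_n(s_0)=\int(h_n-h_{n+1})\,d\Fout$, that is,
\begin{equation}\label{equ:kac}
\boxed{\;Z\,\PP(n\leq\tau<\infty,\ X_\tau\in A)
=\int_{S'}\PP_x(\tau=n,\ X_\tau\in A)\,d\Fout(x).\;}
\end{equation}

\emph{Take $n=0$.} The right side is $\int_A\pi(x\to s_f)\,d\Fout(x)=R(A)$. As
$Z=R(S^*)>0$, the choice $A=S'$ gives $\PP(\tau<\infty)=1$, and a general $A$
gives $X_\tau\sim R/R(S^*)$.

\emph{Take $A=S'$ and sum over $n\geq0$.} All terms are non-negative, so
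\[
Z\,\EE(\tau+1)=\int_{S'}\PP_x(\tau<\infty)\,d\Fout(x)
=Z+\int_{S^*}\PP_x(\tau<\infty)\,d\Fout(x)\leq Z+\Fout(S^*).
\]
Subtract $Z$ and divide by $Z$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gap}}

\begin{proof}
The function $a(x):=\PP_x(\tau<\infty)$ satisfies $\pi a=a$ and $a(s_f)=1$.
Theorem~\ref{theo:sampling} gives $a(s_0)=1$, so $N\subset S^*$. By
\eqref{equ:policy}, $\int a(x)a(y)\,dF(x,y)=\int a^2\,d\Fout$. Expanding the
square and using \eqref{equ:balance},
\[
\int\bigl(a(x)-a(y)\bigr)^2\,dF(x,y)=\int a^2\,d(\Fin-\Fout)=0.
\]
Thus $F(N\to S\setminus N)=F(S\setminus N\to N)=0$. The restriction of $F$ to
$N\times N$ therefore has marginals $\mathbf 1_N\Fout=\mathbf 1_N\Fin$, and it
is a $0$-flow with forward policy $\pi$.

The derivation of \eqref{equ:kac} did not use $R\neq0$, so it applies to this
$0$-flow, with $Z=0$. Taking $A=S'$ and summing over $n$ gives
$\int_N a\,d\Fout=0$. Since $a=1$ outside $N$, the integral in \eqref{equ:time}
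equals $\Fout(S^*\setminus N)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inexact}}

\begin{proof}
The definitions give $\Fout-\Fin=Z\delta_{s_0}-R(S^*)\delta_{s_f}-D$. Integrate
the function $h_0$ of Appendix~\ref{app:main} against both sides. The left side
gives $\int(h_0-h_1)\,d\Fout=R(A)$ as before, and the right side gives
$Zh_0(s_0)-\int h_0\,dD$. This is \eqref{equ:defect}.

Now assume $D\leq0$. Comparing total masses gives $R(S^*)=Z+\varepsilon$, and
\eqref{equ:defect} gives
\[
R(A)-\varepsilon\leq Z\,\PP(\tau<\infty,\,X_\tau\in A)\leq R(A).
\]
For $A=S'$, the first inequality yields $\PP(\tau<\infty)=1$. The second then
yields
\[
\PP(X_\tau\in A)-\frac{R(A)}{Z+\varepsilon}
\leq\frac{\varepsilon}{Z+\varepsilon}\,\PP(X_\tau\in A)
\leq\frac{\varepsilon}{R(S^*)}.
\]
Applying this to $S'\setminus A$ gives the bound in the other direction.
\end{proof}

\end{document}
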